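# A Global, Smooth, and Exponentially Convergent Observer of Minimal Order for Gyro Bias and Attitude of a Rigid Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth 7-dimensional observer is constructed for the attitude and constant gyro bias of a rigid body, given exact vector measurements that determine the attitude. It converges globally and exponentially at any prescribed rate. It uses no bound on the bias, the angular velocity may be unbounded, and its estimates depend on its state alone. If the estimates may also depend on the current measurements, four states suffice. Both dimensions are proved minimal among time-invariant observers on Euclidean space that have locally Lipschitz dynamics and a continuous output map and that converge uniformly on bounded sets of data.

**Keywords:** Gyro bias, attitude observer, minimal order, global convergence, topological degree

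## 1. INTRODUCTION

The orientation of a spacecraft or an aerial vehicle is commonly estimated by combining direction sensors with a rate gyro, whose offset must be identified along the way. The standard model is

$$\dot R=R\hat\Omega,\qquad \Omega_{\rm m}=\Omega+b,\qquad \dot b=0, \tag{1}$$

where $R\in \mathrm{SO}(3)$ is the attitude, $\Omega\in\mathbb R^3$ the body angular velocity, $\Omega_{\rm m}$ the gyro reading, and $b\in\mathbb R^3$ the bias. Although $(R,b)$ has six degrees of freedom, no continuous observer on $\mathrm{SO}(3)\times\mathbb R^3$ converges globally, because $\mathrm{SO}(3)$ is not contractible (cf. Bhat and Bernstein, 2000). Passing to a larger Euclidean space removes the obstruction. This paper determines how large that space has to be.

Earlier observers fall into two families. The first evolves on the group. It includes the almost globally convergent filter of Mahony et al. (2008), the globally convergent hybrid observer of Berkane et al. (2017), and the recent locally convergent design for scalar measurements of Melis et al. (2026).

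The second family evolves in Euclidean space. The cascade observer of Batista et al. (2012) is globally exponentially stable, and its first stage has nine states when two vectors are measured. The observer of Grip et al. (2015) uses a known bound on the bias. Martin and Sarras (2017a) obtain global asymptotic convergence with nine states, and Martin and Sarras (2017b) obtain uniform global exponential convergence by dynamic scaling. The bias observer of Espíndola and Tang (2022) feeds the measurements through to the estimate and has at least nine states.

Our starting point is the main theorem of Chang and Lee (2018). It gives a 12-dimensional observer for which

$$\|R(t)-\bar R(t)\|+\|b-\bar b(t)\|\le C\big(\|R(0)-\bar R(0)\|+\|b-\bar b(0)\|\big)e^{-at} \tag{2}$$

from every initial state. There $\Omega$ must be bounded, and both $C$ and $a$ depend on bounds for $\Omega$ and $b$. Chang (2021) and Shanbhag and Chang (2024) extend the design to matrix Lie groups. They retain bounded velocities and twelve states for $\mathrm{SO}(3)$, and the latter paper poses the removal of velocity bounds as a problem. We know of no continuous globally convergent observer for (1) with fewer than nine states, and of no sharp lower bound.

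We prove three results for constant bias and exact measurements. First, seven states suffice for (2), with any prescribed $a$, without boundedness of $\Omega$, and with $C$ depending only on $a$ and $\|b\|$. As in Chang and Lee (2018), the estimates are functions of the state alone. The idea is to store the bias in the Gram matrix of two estimated vectors, so that the directions needed to escape the topological obstruction also serve as memory. Second, four states suffice when feedthrough of the measurements is allowed, and $C$ can then be any number greater than one. Third, seven and four are minimal in the class of Definition 1 below, even if exponential convergence is not required.

Several tools are borrowed. Convergence to an injective image of the state, followed by inversion, is the principle of Kazantzis and Kravaris (1998) and Andrieu and Praly (2006). The Riccati-type gain and the scaled error estimate follow the dynamic scaling idea of Praly (2003). The four-state observer has the reduced-order structure of Karagiannis et al. (2008). Its output injection is built from Nash–Kuiper corrugations, in the form used for the Monge–Ampère equation by Lewicka and Pakzad (2017). The lower bounds rest on classical degree theory.

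## 2. MAIN RESULTS

Notation and four auxiliary lemmas are collected in the Appendix. We work under the following assumptions.

**Assumption 1.** The signal $A=FR$ is measured, where $F\in\mathbb R^{3\times3}$ is known, invertible, and possibly time-varying.

**Assumption 2.** The signal $\Omega_{\rm m}=\Omega+b$ is measured, where $b$ is constant and unknown.

**Assumption 3.** The function $\Omega$ is measurable and bounded on each finite time interval.

In the observer equations, $R$ stands for the available signal $F^{-1}A$. For an estimate $(\bar R,\bar b)\in\mathbb R^{3\times3}\times\mathbb R^3$, write

$$e_b=b-\bar b,\qquad \mathcal E=\|R-\bar R\|+\|e_b\|.$$

**Definition 1.** An *observer of order $n$* is a system

$$\dot z=f(z,R,\Omega_{\rm m}),\qquad (\bar R,\bar b)=h(z,R,\Omega_{\rm m}),\qquad z\in\mathbb R^n,$$

with $f$ locally Lipschitz and $h$ continuous. It has *no feedthrough* if $h$ depends on $z$ alone. It is *global* if its solutions exist for all $t\ge0$ and, for each $r>0$, $\mathcal E(t)\to0$ uniformly over all trajectories with $\|z(0)\|\le r$, $\|b\|\le r$ and $\sup_t\|\Omega(t)\|\le r$.

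For constant $F$, the observer of Chang and Lee (2018) is a global observer of order 12 without feedthrough.

Fix $a>0$ and put $\kappa=8a$. For $w\in\mathbb R^3$ and $W\in\mathbb R^{3\times2}$, let

$$N=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad 
\Gamma w=\begin{bmatrix}w_1&0\\2w_3&w_2\\-w_2&w_1\end{bmatrix},\qquad 
\Gamma^+W=\frac12\begin{bmatrix}W_{11}+W_{32}\\W_{22}-W_{31}\\W_{21}\end{bmatrix},$$

and $\rho(W)=8\sqrt{\kappa^2+\|W\|^2}$. Consider the observer

$$\begin{aligned}
\dot\eta&=\eta\,(\rho(W)-\eta),\\
\dot X&=R\big[(\hat\Omega_{\rm m}-\hat v)R^TX-\eta(W-\Gamma v)+\dot\eta N\big],
\end{aligned}\tag{3}$$

where $W=R^TX-\eta N$ and $v=\Gamma^+W$. Its state is $(X,\eta)\in\mathbb R^{3\times2}\times(\kappa,\infty)$. The coordinates $(X,\log(\eta-\kappa))$ identify this space with $\mathbb R^7$.

To define the output, fix a smooth function $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $U=[u_1\ u_2]\in\mathbb R^{3\times2}$, set

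$$\sigma(U)=\big(\|u_1\|^2,\|u_2\|^2,\langle u_1,u_2\rangle\big),\qquad 
M(U)=\Big[\,u_1\ \ u_2\ \ \frac{u_1\times u_2}{\sqrt{1+\|U\|^2}}\,\Big],$$

and let

$$g(X,\eta)=\chi\Big(\frac{\|X\|}{\eta}\Big)\frac{\sigma(X)-\sigma(\eta N)}{2\eta},\qquad
\Psi(w)=w+\frac{\sigma(\Gamma w)}{2\rho(\Gamma w)},\qquad 
V(w)=N+\frac{\Gamma w}{\rho(\Gamma w)}.$$

The estimates are

$$\bar b=\Psi^{-1}(g(X,\eta)),\qquad 
\bar R=\big(M(X/\bar\eta)+(\eta-\bar\eta)e_3e_3^T\big)M(V(\bar b))^{-1}, \tag{4}$$

where $\bar\eta=\rho(\Gamma\bar b)$. By Lemma A.2 they are well-defined smooth functions of the state.

**Theorem 1.** *Under Assumptions 1–3, every solution of (3) exists and is bounded on $[0,\infty)$. There is a number $C$, depending only on $a$, such that the estimates (4) satisfy*

$$\mathcal E(t)\le C(1+\|b\|)^{9/8}\,\mathcal E(0)\,e^{-at} \tag{5}$$

*for all $t\ge0$ and all initial states.*

**Proof.** Let

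$$\eta^*=\rho(\Gamma b),\qquad X^*=R(\eta^*N+\Gamma b),\qquad D=\|X-X^*\|+|\eta-\eta^*|,$$

and put $\tilde W=W-\Gamma b$, $\tilde v=v-b$, $\tilde\eta=\eta-\eta^*$. We write $\lesssim$ for an inequality up to a factor depending only on $a$, and $\asymp$ when it holds in both directions. Note that $\eta^*\lesssim1+\|b\|$. Since $R^T(X-X^*)=\tilde W+\tilde\eta N$, we have $D\asymp\|\tilde W\|+|\tilde\eta|$.

*Step 1: dissipation.* By (1) and (3),

$$\dot{\tilde W}=-\hat{\tilde v}(\eta N+W)-\eta(W-\Gamma v). \tag{6}$$

Lemma A.1 gives an orthogonal decomposition $\tilde W=\Gamma\tilde v+\Gamma_-u$, where $\Gamma_-u=W-\Gamma v$. Put $p=\|\Gamma\tilde v\|$ and $q=\|\Gamma_-u\|$. The same lemma yields

$$\langle\tilde W,\hat{\tilde v}N+\Gamma_-u\rangle
=\tfrac12p^2+\tfrac12\langle\Gamma_-u,\Gamma_-\tilde v\rangle+q^2
\ge\tfrac12p^2-\tfrac12pq+q^2\ge\tfrac14\|\tilde W\|^2 .$$

Skew-symmetry gives $\langle\tilde W,\hat{\tilde v}W\rangle=\langle\tilde W,\hat{\tilde v}\,\Gamma b\rangle$. Since $\|\tilde v\|\le p\le\|\tilde W\|$, we obtain

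$$\frac12\frac d{dt}\|\tilde W\|^2\le\Big(-\frac\eta4+\min\{\|W\|,\|\Gamma b\|\}\Big)\|\tilde W\|^2. \tag{7}$$

*Step 2: convergence of the state.* The function $m=\min\{\eta,\eta^*\}$ is locally Lipschitz in time and takes values in $[\kappa,\eta^*]$. Where $\eta<\eta^*$, we have $\eta+\dot m/m=\rho(W)$. At almost every time with $\eta\ge\eta^*$, we have $\dot m=0$. Hence, almost everywhere,

$$8\min\{\|W\|,\|\Gamma b\|\}\le\min\{\rho(W),\eta^*\}\le\eta+\frac{\dot m}m .$$

The coefficient in (7) is therefore at most $(-\eta+\dot m/m)/8$. With $\theta(t)=\int_0^t\eta\ge8at$ and $K=(\eta^*/\kappa)^{1/8}$, integration gives

$$\|\tilde W(t)\|\le Ke^{-(\theta(t)-\theta(s))/8}\|\tilde W(s)\|,\qquad 0\le s\le t. \tag{8}$$

In the time variable $\theta$,

$$\frac{d\tilde\eta}{d\theta}=-\tilde\eta+\rho(W)-\rho(\Gamma b),\qquad |\rho(W)-\rho(\Gamma b)|\le8\|\tilde W\|. \tag{9}$$

Thus $|\tilde\eta(t)|\le e^{-\theta}|\tilde\eta(0)|+\frac{64}7Ke^{-\theta/8}\|\tilde W(0)\|$, and

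$$D(t)\lesssim(1+\|b\|)^{1/8}D(0)e^{-at}. \tag{10}$$

Moreover $\eta(t)\ge\min\{\eta(0),8\kappa\}>\kappa$, because $\rho\ge8\kappa$. The solution stays in a compact subset of the state space, so it exists for all $t\ge0$.

*Step 3: comparison of state and output errors.* It remains to prove

$$\mathcal E\lesssim D\lesssim(1+\|b\|)\,\mathcal E \tag{11}$$

at every state. Put $U=X/\bar\eta$ and $U^*=X^*/\eta^*=RV(b)$, so that $\|U^*\|\le2$. The matrix $\Delta=\bar RM(V(\bar b))-RM(V(b))$ has the two expressions

$$\begin{aligned}
\Delta&=(\bar R-R)M(V(\bar b))+R\big(M(V(\bar b))-M(V(b))\big),\\
\Delta&=M(U)-M(U^*)+(\eta-\bar\eta)e_3e_3^T .
\end{aligned}$$

By statement 4 of Lemma A.2, the first gives $\mathcal E\asymp\|\Delta\|+\|e_b\|$. The second gives $\|\Delta\|\asymp\|U-U^*\|+|\eta-\bar\eta|$, since $M$ is Lipschitz and the first two columns of $\Delta$ are $U-U^*$. As $|\bar\eta-\eta^*|\le16\|e_b\|$, it follows that

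$$\mathcal E\asymp\|U-U^*\|+|\tilde\eta|+\|e_b\|. \tag{12}$$

We also have

$$X-X^*=\bar\eta(U-U^*)+(\bar\eta-\eta^*)U^*. \tag{13}$$

By Lemma A.2, the map $\Psi^{-1}\circ g$ is Lipschitz and sends $(X^*,\eta^*)$ to $b$, so $\|e_b\|\lesssim D$. Then (13) and $\bar\eta\ge8\kappa$ give $\|U-U^*\|\lesssim D$. This proves the first inequality in (11).

If $\mathcal E\le1$, then $\bar\eta\lesssim1+\|b\|$, and the second inequality follows from (12) and (13). Suppose $\mathcal E>1$. Either $\|X\|\le3\eta$, or $g(X,\eta)=0$, in which case $\bar b=0$ and $X=8\kappa U$. In both cases (12) gives

$$\|X\|\lesssim\eta+\|U\|\lesssim1+\|b\|+\mathcal E .$$

Hence $D\lesssim1+\|b\|+\mathcal E\lesssim(1+\|b\|)\mathcal E$. This proves (11), which together with (10) gives (5). ∎

**Remark 1.** Two measured vectors $c_i=R^Ts_i$ with known, non-collinear references $s_1(t),s_2(t)$ satisfy Assumption 1, with

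$$F=[s_1\ \ s_2\ \ s_1\times s_2]^T,\qquad A=[c_1\ \ c_2\ \ c_1\times c_2]^T.$$

No derivative of the references is used.

**Remark 2.** For constant $F$, setting $\bar A=F\bar R$ turns (5) into the inequality for $\|A-\bar A\|+\|e_b\|$ stated by Chang and Lee (2018), with $C$ depending also on $F$. That version does not require knowledge of $F$. Indeed, $A=F'R'$, where $F'=\operatorname{sgn}(\det A)(AA^T)^{1/2}$ is known and constant, and $R'\in\mathrm{SO}(3)$ obeys the same kinematics as $R$.

**Remark 3.** Suppose that $\Omega_{\rm m}=\Omega+b+\nu$ for a bounded measurable disturbance $\nu$, such as bias drift. Then (6) gains the term $\hat\nu(\eta N+W)$. Its inner product with $\tilde W$ is at most $\eta(\sqrt2+2\|b\|/\kappa)\|\nu\|\|\tilde W\|$. Variation of constants in (8) and (9), followed by (11), gives

$$\mathcal E(t)\lesssim(1+\|b\|)^{9/8}\Big(\mathcal E(0)e^{-at}+\sup_{s\le t}\|\nu(s)\|\Big).$$

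We next allow feedthrough. Then $\bar R=F^{-1}A$ is exact, and only the bias has to be estimated. Let $\phi$, $\beta$ and $\mu$ be as in Lemma A.3, and let $L_u$ be the directional derivative defined in the Appendix. For $a,\ell>0$ and $\delta=1/144$, consider the following real-analytic observer with state $(\xi,\zeta)\in\mathbb R^3\times\mathbb R$:

$$\begin{aligned}
\dot\zeta&=\ell(1+\zeta^2)\big(1-\delta-\cos(\mu\phi(R)-\zeta)\big),\\
\dot\xi&=4a\big(L_{\Omega_{\rm m}-\bar b}\,\beta(R,\zeta)+\dot\zeta\,\partial_\zeta\beta(R,\zeta)\big),\\
\bar b&=\xi-4a\,\beta(R,\zeta).
\end{aligned}\tag{14}$$

**Theorem 2.** *Under Assumptions 1–3, every solution of (14) exists on $[0,\infty)$ and satisfies*

$$\|e_b(t)\|\le e^{72\pi a/\ell}\,\|e_b(0)\|\,e^{-at}. \tag{15}$$

*If $\Omega$ is bounded, so is the state $(\xi,\zeta)$.*

**Proof.** Put $s=\mu\phi(R)-\zeta$. Then

$$\dot s=\mu L_\Omega\phi-\ell(1+\zeta^2)(1-\delta-\cos s).$$

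Consider a time interval starting at $0$ on which $\Omega$ is bounded. There the first term is bounded, and $|\zeta|\ge|s|-\mu\max|\phi|$. Once $|s|$ is large enough, we therefore have $\dot s>0$ near each even multiple of $\pi$ and $\dot s<0$ near each odd multiple. So $s$ is trapped between a large negative even multiple and a large positive odd multiple of $\pi$, and $\zeta$ is bounded on the interval. The equation for $\xi$ is affine in $\xi$, so solutions exist for all $t\ge0$.

Differentiating the last line of (14) gives $\dot e_b=-4aL_{e_b}\beta$. By Lemma A.3,

$$\frac12\frac d{dt}\|e_b\|^2\le-4a\Big(\frac38-18(1-\cos s)\Big)\|e_b\|^2 .$$

The first line of (14) gives

$$\int_0^t(1-\cos s)\,dt'=\delta t+\frac{\arctan\zeta(t)-\arctan\zeta(0)}{\ell}\le\delta t+\frac\pi\ell .$$

Since $18\delta=1/8$, Gronwall's inequality yields (15). Finally, $\xi=b-e_b+4a\beta$ is bounded because $\beta$ is. ∎

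**Remark 4.** The constant in (15) tends to one as $\ell\to\infty$. No observer of any order attains the value one. To see this, fix $z(0)$ and take $\Omega=-b$, so that $\Omega_{\rm m}=0$. The state stays in a fixed ball for a time $t_0>0$ independent of $b$. Hence $\|e_b(t_0)\|/\|e_b(0)\|\to1$ as $\|b\|\to\infty$.

We now show that neither observer has a state to spare.

**Theorem 3.** *Every global observer in the sense of Definition 1 has order at least 4. If its output map does not depend on $R$, it has order at least 7.*

**Proof.** Changing $\Omega$ to $-b$ at a single instant does not change $z$ or $R$. The observer thus remains global when $h$ is replaced by $h(z,R,0)$, and we may assume that $h$ does not depend on $\Omega_{\rm m}$. The order can always be raised by adding unused states with zero derivative. It suffices to exclude $n=6$ in the second assertion and $n=3$ in the first.

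Let $T_t(Q,b)$ be the state at time $t$ when $z(0)=0$ and the body rests at attitude $Q$ with bias $b$. It is continuous in $(t,Q,b)$.

*The case $n=6$, with $h=h(z)$.* Let $P=\mathrm{SO}(3)\times\mathbb R^3$. Then $h\circ T_t$ converges to the identity uniformly on each $P_r=\{(Q,b):\|b\|\le r\}$. By statement 2 of Lemma A.4, each $z\in\mathbb R^6$ belongs to $T_t(P_r)$ for some fixed $r$ and all large $t$. Since $P$ is closed, $h(z)\in P$.

The attitude component of $h(T_t(\cdot,0))$ is therefore a homotopy of maps from $\mathrm{SO}(3)$ to itself. At $t=0$ it is constant. For large $t$ it is uniformly close to the identity, and hence homotopic to it. This is impossible, since $\mathrm{SO}(3)$ is not contractible.

*The case $n=3$.* From now on $h(z,Q)\in\mathbb R^3$ denotes the bias estimate.

*Step 1: the closed set $\Sigma=\{(z,Q):\|h(z,Q)\|\le1\}$ is compact.* We apply Lemma A.4 with $P=\mathbb R^3$ to $T_t(Q,\cdot)$ and $h(\cdot,Q)$. Choose $t_1$ so that

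$$\|h(T_t(Q,b),Q)-b\|\le\epsilon_0\quad\text{for all }Q,\ \|b\|\le3,\ t\ge t_1 .$$

Let $(z,Q)\in\Sigma$. By statement 2 of the lemma, $z\in T_t(Q,P_r)$ for some $r$ and all large $t$. Choose such a $t\ge t_1$ at which the estimation error on $P_r$ is at most one. Then $z=T_t(Q,b)$ with $\|b\|\le2$.

Along the path $T_s(Q,b)$, $t_1\le s\le t$, we have $\|h\|\le2+\epsilon_0$. On $T_{t_1}(Q,\partial P_3)$ we have $\|h\|\ge3-\epsilon_0$. These two sets are disjoint, so the degree of $T_{t_1}(Q,\cdot)$ on $P_3$ is constant along the path. By statement 1 it is odd at the start, hence also at $z$. Thus $z$ lies in the compact set $T_{t_1}(\mathrm{SO}(3)\times P_3)$.

*Step 2: a nonzero degree.* If $f(z,Q,w)=0$, then $z$ is a constant solution for a body at rest with bias $w$, and convergence forces $h(z,Q)=w$. Consequently,

$$\Phi_{z,Q}(u)=f\big(z,Q,h(z,Q)+u\big)$$

is nonzero for all $u\ne0$. Its degree $d$ on the unit sphere is independent of $(z,Q)$, because $\mathbb R^3\times\mathrm{SO}(3)$ is connected. We show $d\neq0$ by the usual index argument for dissipative flows (cf. Krasnosel'skii and Zabreiko, 1984).

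Choose $r_0$ with $\|z\|<r_0$ on $\Sigma$. Let $S$ be the sphere $\|z\|=r_0$, and let $\varphi_t$ be the flow of $f(\cdot,I,0)$. On $S$ we have $\|h(z,I)\|>1$, whereas $h(\varphi_t(z),I)\to0$ uniformly. So no point of $S$ is stationary or periodic, and $\|\varphi_t(z)\|<r_0$ on $S$ for large $t$. The maps $(\varphi_t(z)-z)/t$ then form a nonvanishing homotopy on $S$ from $f(z,I,0)$ to an inward-pointing field. Hence $f(\cdot,I,0)$ has degree $-1$ on $S$.

On the other hand, $\Phi_{\lambda z,I}(-h(z,I))$, $0\le\lambda\le1$, is a nonvanishing homotopy on $S$ between $f(z,I,0)$ and $\Phi_{0,I}(-h(z,I))$. The degree of the latter map is a multiple of $d$. Therefore $d\ne0$.

*Step 3: the same degree vanishes.* Consider all trajectories with $z(0)=0$, $b=0$ and $\sup\|\Omega\|\le1$. Let $\Lambda_s$ be the closure of the set of their values $(z(t),R(t))$ for $t\ge s$. These sets decrease with $s$ and eventually lie in $\Sigma$. So $\Lambda=\bigcap_s\Lambda_s$ is nonempty and compact, and $h=0$ on $\Lambda$.

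Each such trajectory can be continued from any time with a constant angular velocity $u$ of norm one. By continuous dependence on initial data, $\Lambda$ is forward invariant under

$$\dot z=f(z,R,u),\qquad \dot R=R\hat u .$$

Take $(z,Q)\in\Lambda$ at which the first coordinate of $z$ is largest. Invariance implies that the first component of $f(z,Q,u)=\Phi_{z,Q}(u)$ is nonpositive for every unit vector $u$. The map $\Phi_{z,Q}$ thus omits the direction $e_1$ on the unit sphere, and $d=0$. This contradicts Step 2. ∎

**Corollary 1.** *In the class of Definition 1, the least order of a global observer is 7 without feedthrough and 4 with feedthrough. Both orders are attained by smooth observers with any prescribed exponential rate.*

**Proof.** The observers (3)–(4) and (14) are global by (5) and (15). Theorem 3 gives the lower bounds. ∎

The seventh state is needed precisely because no bound on the bias is available.

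**Corollary 2.** *If Definition 1 is restricted to $\|b\|\le B$, where $B>0$ is known, then the least order without feedthrough is 6. It is attained with any prescribed exponential rate.*

**Proof.** In (3), fix $\eta\ge\max\{8a,16B\}$ and put $\dot\eta=0$. Equations (6) and (7) still hold. With $X^*=R(\eta N+\Gamma b)$, they give

$$\|X(t)-X^*(t)\|\le e^{-at}\|X(0)-X^*(0)\|.$$

By Lemma A.2, $g(X^*,\eta)=b+\sigma(\Gamma b)/(2\eta)$. By (16), the second term has Lipschitz constant at most $4B/\eta\le1/4$ on $\|b\|\le B$. So $b$ is a Lipschitz function of $X^*$, and so is $R=M(X^*/\eta)M(N+\Gamma b/\eta)^{-1}$. Any Lipschitz extension of these functions to $\mathbb R^{3\times2}$ serves as the output map.

Conversely, embed a 5-sphere in $\mathrm{SO}(3)\times\{\|b\|\le B\}$. If $n\le5$, the Borsuk–Ulam theorem shows that each $T_t$ identifies two antipodal points of this sphere. Their distance is bounded below independently of $t$, which contradicts uniform convergence. ∎

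## 3. COMPARISON ON A SPINNING BODY

The dependence of the rate in (2) on the motion is a property of the observer of Chang and Lee (2018), and cannot be removed by a sharper analysis. For $F=I$, $b=0$ and gains $k_P,k_I>0$, its errors $E=R-\bar R$ and $e_b$ obey

$$\dot E=E\hat\Omega-R\hat e_b-k_PE,\qquad \dot e_b=k_I\operatorname{Skew}(R^TE)^\vee .$$

With $y=\operatorname{Skew}(R^TE)^\vee$, this gives $\dot y=y\times\Omega-e_b-k_Py$ and $\dot e_b=k_Iy$. Take a constant spin $\Omega=\omega e_3$ and identify the plane orthogonal to $e_3$ with $\mathbb C$. The characteristic equation is $\lambda^2+(k_P+i\omega)\lambda+k_I=0$. As $\omega\to\infty$, one root is $-k_I/(k_P+i\omega)+O(\omega^{-3})$, with real part

$$-\frac{k_Pk_I}{\omega^2}+O(\omega^{-3}).$$

Thus no choice of gains gives a rate valid for all spins. In contrast, the error equations (6) and (9) of the seven-state observer do not contain $\Omega$.

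## 4. CONCLUSION

For a constant gyro bias and exact measurements that determine the attitude, global estimation in the sense of Definition 1 takes exactly seven states without feedthrough and exactly four with it. At these orders the exponential rate can be prescribed, and the angular velocity need not be bounded.

Noise in the vector measurements has not been analyzed, and no experiments are reported. The four-state observer uses very rapidly oscillating functions of the measurements, so it settles the minimal order but is not proposed as a practical filter. It remains open whether the factor $(1+\|b\|)^{9/8}$ in (5) can be removed at order seven, and what the minimal orders are on other Lie groups.

## Appendix A. MATHEMATICAL PRELIMINARIES

Vectors and matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and its norm. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The hat map is given by $\hat xy=x\times y$, its inverse is $\vee$, and $\operatorname{Skew}(A)=(A-A^T)/2$. Note that $\|\hat xW\|\le\|x\|\|W\|$. For a smooth function $\psi$ on $\mathrm{SO}(3)$, let

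$$L_u\psi(R)=\frac d{d\tau}\Big|_{\tau=0}\psi(Re^{\tau\hat u}),$$

which is linear in $u\in\mathbb R^3$. For scalar $\psi$, define $\nabla\psi\in\mathbb R^3$ by $\langle\nabla\psi,u\rangle=L_u\psi$.

**Lemma A.1.** *Let*

$$\Gamma_-w=\begin{bmatrix}-w_1&-2w_3\\0&-w_2\\-w_2&w_1\end{bmatrix}.$$

*For all $u,w\in\mathbb R^3$ the following hold.*

1. $\Gamma w+\Gamma_-w=2\hat wN$ *and* $\langle\Gamma w,\Gamma_-u\rangle=0$.
2. $\|\Gamma w\|^2=\|\Gamma_-w\|^2=2w_1^2+2w_2^2+4w_3^2$.
3. $\Gamma^+(\Gamma w+\Gamma_-u)=w$.

*In particular, $\mathbb R^{3\times2}$ is the orthogonal sum of the ranges of $\Gamma$ and $\Gamma_-$.*

**Proof.** Substitute the definitions and count dimensions. ∎

**Lemma A.2.** *The maps used in (3) and (4) have the following properties.*

1. *$\rho$ is 8-Lipschitz and $\rho(W)\ge8\max\{\kappa,\|W\|\}$.*
2. *$\Psi$ is a smooth diffeomorphism of $\mathbb R^3$ with Lipschitz inverse, and $\Psi(0)=0$.*
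3. *$g$ is smooth and Lipschitz on $\{\eta>0\}$. If $R\in\mathrm{SO}(3)$ and $\|\Gamma w\|\le\eta/8$, then $g(R(\eta N+\Gamma w),\eta)=w+\sigma(\Gamma w)/(2\eta)$.*
4. *$M$ and $V$ are smooth and Lipschitz, and $M(RU)=RM(U)$ for $R\in\mathrm{SO}(3)$. The values of $V$ lie in the ball $\|U-N\|\le1/8$, on which $M(U)$ is invertible and both $M(U)$ and $M(U)^{-1}$ are bounded.*

**Proof.** Statement 1 is immediate. The components of $\sigma(W)$ are entries of $W^TW$, so

$$\|\sigma(W)\|\le\|W\|^2,\qquad\|d\sigma(W)Y\|\le2\|W\|\|Y\|. \tag{16}$$

The derivative of $\sigma/(2\rho)$ thus has operator norm at most $\|W\|/\rho+4\|W\|^2/\rho^2\le3/16$. Since $\|\Gamma w\|\le2\|w\|$, the map $\Psi-\mathrm{id}$ has Lipschitz constant at most $3/8$. The contraction principle and the inverse function theorem give statement 2.

The map $g$ is smooth and homogeneous of degree one, so its derivative is homogeneous of degree zero. On the slice $\eta=1$ this derivative is continuous and vanishes for $\|X\|>3$. It is therefore bounded on the whole half-space. The formula in statement 3 follows from $\|\eta N+\Gamma w\|<2\eta$ and

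$$\sigma(R(\eta N+\Gamma w))=\sigma(\eta N)+2\eta w+\sigma(\Gamma w).$$

The derivative of the third column of $M$ is bounded by a constant multiple of $\|U\|(1+\|U\|^2)^{-1/2}+\|U\|^3(1+\|U\|^2)^{-3/2}\le2$. The map $W/\rho(W)$ is bounded by $1/8$, and its derivative by $2/\rho\le1/(4\kappa)$. Finally, every matrix in the compact ball $\|U-N\|\le1/8$ has independent columns. This proves statement 4. ∎

**Lemma A.3.** *Let $x_1,\dots,x_9$ be the entries of $R/\sqrt2$, and put $\lambda_j=11^j$ and $\mu=12\cdot11^9$. Define*

$$\phi_j=\frac{\sqrt2\sin(\lambda_jx_j)}{\lambda_j},\qquad\phi=\sum_j\phi_j,\qquad
\beta_0=-\sum_j\frac{\sin(2\lambda_jx_j)}{2\lambda_j}\nabla x_j-2\sum_{k<j}\phi_j\nabla\phi_k,$$

*and $\beta(R,\zeta)=\beta_0+\mu^{-1}(\sin s)\nabla\phi$, where $s=\mu\phi(R)-\zeta$. Then, for all $R$, $\zeta$ and $u$,*

$$\langle u,L_u\beta\rangle\ge\Big(\frac38-18(1-\cos s)\Big)\|u\|^2 .$$

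**Proof.** Take $\|u\|=1$ and denote $L_u$ by a prime. Since $\|R\hat u\|^2=\|R\hat u^2\|^2=2$, we have $\sum_j(x_j')^2=1$ and $|x_j''|\le1$. Hence

$$(\phi')^2\le18,\qquad|\phi_k''|\le\sqrt2\big(\lambda_k(x_k')^2+1\big),\qquad|\phi''|\le\sqrt2(11^9+9)\le\mu/8 .$$

Moreover,

$$(\phi')^2=\sum_j\big(1+\cos(2\lambda_jx_j)\big)(x_j')^2+2\sum_{k<j}\phi_j'\phi_k' .$$

Differentiating $\langle u,\beta_0\rangle$ and adding this identity gives

$$\langle u,\beta_0'\rangle+(\phi')^2=1-\sum_j\frac{\sin(2\lambda_jx_j)}{2\lambda_j}x_j''-2\sum_{k<j}\phi_j\phi_k'' .$$

The first sum is at most $1/20$ in absolute value. Since $\sum_{j>k}|\phi_j|\le\sqrt2/(10\lambda_k)$, the last term is at most

$$\frac4{10}\sum_k\big((x_k')^2+\lambda_k^{-1}\big)\le\frac{11}{25}$$

in absolute value. So $\langle u,\beta_0'\rangle+(\phi')^2\ge1/2$, and

$$\langle u,\beta'\rangle=\langle u,\beta_0'\rangle+(\phi')^2\cos s+\mu^{-1}\phi''\sin s\ge\frac12-18(1-\cos s)-\frac18 .\qquad∎$$

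We use the following facts about the Brouwer degree (Deimling, 1985; Outerelo and Ruiz, 2009). Let $Y$ be a compact oriented $n$-manifold with boundary, and let $T:Y\to\mathbb R^n$ be continuous. The integer $\deg(T,Y,z)$ is defined and locally constant for $z\notin T(\partial Y)$, and it vanishes if $z\notin T(Y)$. It is unchanged by homotopies that avoid $z$ on $\partial Y$, and by restriction to a subdomain whose interior contains $T^{-1}(z)$. By Borsuk's theorem, if $Y$ is the closed unit ball and $T$ is odd and nonzero on $\partial Y$, then $\deg(T,Y,0)$ is odd. The related Borsuk–Ulam theorem says that every continuous map from the $n$-sphere to $\mathbb R^n$ identifies a pair of antipodal points.

Let $P$ be either $\mathbb R^3$ or $\mathrm{SO}(3)\times\mathbb R^3$, viewed in its ambient Euclidean space $\mathbb E$, and let $n=\dim P$. Let $P_r$ be the part of $P$ on which the $\mathbb R^3$-component has norm at most $r$.

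**Lemma A.4.** *There is $\epsilon_0\in(0,1/4)$ such that the following hold for every continuous $H:\mathbb R^n\to\mathbb E$.*

1. *If $r\ge1$, $T:P_r\to\mathbb R^n$ is continuous, and $\|H(T(p))-p\|\le\epsilon_0$ on $P_r$, then $\deg(T,P_r,T(p_0))$ is defined and odd for every $p_0\in P_{r-1}$.*
2. *Suppose that $T_t(p)\in\mathbb R^n$ is continuous in $(t,p)\in[0,\infty)\times P$, and that $H(T_t(p))\to p$ uniformly on each $P_r$ as $t\to\infty$. Then for every $z\in\mathbb R^n$ there is $r$ such that $z\in T_t(P_r)$ for all large $t$.*

**Proof.** For statement 1 we adapt the usual degree proof of invariance of domain. Embed the closed unit ball $\mathbb B\subset\mathbb R^n$ in $P_r$ by $\iota(x)=b_0+x$ if $p_0=b_0$, and by $\iota(x',x'')=(Q_0e^{\hat x'},b_0+x'')$ if $p_0=(Q_0,b_0)$. By compactness and homogeneity, $\epsilon_0$ can be chosen independently of $p_0$ so that:

- $\|\iota(x)-\iota(y)\|>2\epsilon_0$ whenever $x,y\in\mathbb B$ and $\|x-y\|=1$;
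- $\|p-p_0\|>2\epsilon_0$ whenever $p\in P\setminus\iota(\operatorname{int}\mathbb B)$.

Two points with the same image under $T$ are at most $2\epsilon_0$ apart. By the second property, the degree in question is defined and equals, up to sign, $\deg(G,\mathbb B,G(0))$, where $G=T\circ\iota$. By the first property, the homotopy

$$G\Big(\frac x{1+\lambda}\Big)-G\Big(\frac{-\lambda x}{1+\lambda}\Big),\qquad0\le\lambda\le1,$$

does not vanish for $\|x\|=1$. It joins $G-G(0)$ to an odd map, so Borsuk's theorem proves statement 1.

For statement 2, fix $p_0\in P_0$. Let $\mathcal C$ be the union of the path $\{T_s(p_0):s\ge0\}$ and the segment from $T_0(p_0)$ to $z$. This set is connected. The map $H$ is bounded on it, because $H(T_s(p_0))$ converges. Choose $r\ge1$ with $\|H\|\le r-1$ on $\mathcal C$.

For all large $t$, the map $T_t$ satisfies the hypothesis of statement 1, and then $\|H\|\ge r-\epsilon_0$ on $T_t(\partial P_r)$. So $\mathcal C$ avoids $T_t(\partial P_r)$, and $\deg(T_t,P_r,\cdot)$ is constant on $\mathcal C$. It is odd at $T_t(p_0)$, hence nonzero at $z$. Therefore $z\in T_t(P_r)$. ∎
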